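# Sharp Limits to Covariate Balancing with One Smoothly Fitted Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. (2023) showed how to choose covariate balancing conditions so that inverse probability of treatment weighting (IPTW) has no first-order bias under local misspecification of the propensity score. We determine how far this can be improved by a *smooth* fit of a single score. This means any twice differentiable model with $q$ parameters, estimated without outcomes by any method that has a linear expansion under local misspecification.

Suppose that the $d<q$ covariates have a bounded density on a cube and that the outcome model is linear with effects bounded by one. Let the true log-odds lie at $L^2$ distance $\xi\to0$ from those of a randomized experiment. Then the smallest worst-case bias of a smooth fit has exact order $\xi^2/D$, where $D$ is the largest integer with $\binom{d+D}{d}\le q$. The constants depend only on the density bound. In particular, no smooth fit makes IPTW doubly robust, and the best bias coefficient has order $q^{-1/d}$ for fixed $d$. A covariate balancing fit with regressors built from a cubature formula attains the bound.

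In the randomized experiment itself, no asymptotically linear estimator solves the optimal balancing equations for the intercept and covariate means with nonvanishing probability. A smooth fit leaves an imbalance of order at least $1/n$. On that scale, enlarging the model can make its limiting variance arbitrarily small if and only if $d\le2$.

## 1 Introduction

Consider $n$ independent copies of $(T,Y,X)$, where $T$ is a binary treatment, $X\in\mathbb R^d$ is a vector of covariates, and $Y=TY(1)+(1-T)Y(0)$ is the observed outcome. We assume that the potential outcomes are independent of $T$ given $X$ and that the propensity score $\pi(X)=\mathbb P(T=1\mid X)$ lies in $(0,1)$. Write
$$
K(X)=\mathbb E\{Y(0)\mid X\},\qquad L(X)=\mathbb E\{Y(1)-Y(0)\mid X\}.
$$
The target is the average treatment effect $\mu=\mathbb E L(X)$. Given a working model $\pi_\beta$ with $\beta\in\mathbb R^q$ and a fitted score $\hat\pi=\pi_{\hat\beta}$, the IPTW estimator is
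$$
\hat\mu=\mathbb P_n\left[\frac{TY}{\hat\pi(X)}-\frac{(1-T)Y}{1-\hat\pi(X)}\right],\tag{1.1}
$$
where $\mathbb P_n$ denotes the sample mean.

The covariate balancing propensity score (CBPS) of Imai and Ratkovic (2014) chooses $\hat\beta$ to solve the first of the two systems
$$
\bar g_1=\mathbb P_n\left[\left(\frac{T}{\pi_\beta}-\frac{1-T}{1-\pi_\beta}\right)h_1(X)\right]=0,
\qquad
\bar g_2=\mathbb P_n\left[\left(\frac{T}{\pi_\beta}-1\right)h_2(X)\right]=0.\tag{1.2}
$$
Fan et al. (2023) let the true score deviate by $\xi=n^{-1/2}$ from a member $\pi^*$ of the model. They proved that the bias of order $\xi$ disappears when the span of $h_1$ contains
$$
F=K+(1-\pi^*)L.\tag{1.3}
$$
Their optimal CBPS (oCBPS) uses both systems in (1.2). When there are as many equations as parameters and the Jacobian is invertible, it is doubly robust under their regularity conditions. That is, it remains consistent under a wrong propensity score model if $K$ and $L$ lie in the spans of $h_1$ and $h_2$.

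Other doubly robust weighting methods fit separate weights in the two arms (Tan, 2010; Graham et al., 2012; Chan et al., 2016), as regression imputation does implicitly (Han and Ding, 2026). Alternatively, they use the outcomes to fit the score (Robins et al., 2007). The original CBPS lacks double robustness in general (Tan, 2020; Słoczyński et al., 2025), although it has it for constant effects (Zhao, 2019). These results concern particular estimators. General lower bounds, such as that of Jin and Syrgkanis (2024), involve a product of two nuisance errors, which vanishes when the outcome regression is exact. To our knowledge, the cost of using a single outcome-free score has not been determined.

The question arises because the oCBPS Jacobian is singular at every constant propensity score when $h_1$ and $h_2$ share a nonzero function. Every logistic model with an intercept contains these scores. Could a different link, more regressors or other balancing conditions give a fit that behaves regularly there and is doubly robust? If not, how close can one come?

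We first derive the second-order bias of every smooth fit (Section 2). We then bound its smallest worst-case value from both sides, for all $d$ and all $q>d$ (Section 3). For covariates with a bounded density on a cube, a small fixed bias coefficient $\epsilon$ costs $d^{\Theta(1/\epsilon)}$ parameters as $d$ grows. For fixed $d$ and $\epsilon\to0$, it costs of order $\epsilon^{-d}$ parameters. Finally, we find the order of the smallest imbalance that a smooth fit can leave in a randomized experiment (Section 4). Proofs are in the supplementary material.

The proofs reduce these questions to finding a finite-rank operator that almost commutes with multiplication by the covariates. Such operators were studied by Voiculescu (1979, 1990, 2021). The role of the exponent $1/d$, the use of partitions for upper bounds, and the link between commutators and capacities of graphs come from that work. Our construction combines the gradual rotation technique of Berg (1975) with Tchakaloff's cubature theorem. What we add is the statistical reduction, which allows operators that are not self-adjoint, and the matching bounds for a given number of parameters.

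## 2 IPTW under Locally Misspecified Propensity Score Models

Fix $\beta^*$ and put $\pi^*=\pi_{\beta^*}$ and $s=\pi^*(1-\pi^*)$. The main case is constant $\pi^*$, but we do not yet require it. Let the true score satisfy
$$
\operatorname{logit}\pi(X)=\operatorname{logit}\pi^*(X)+\xi_nu(X),\tag{2.1}
$$
where $u$ is bounded and $\xi_n\to0$. To first order this is the exponential tilt of Fan et al. (2023), with direction $(1-\pi^*)u$. We use the inner product and norm
$$
\langle f,g\rangle=\mathbb E\{s(X)f(X)g(X)\},\qquad \|f\|^2=\langle f,f\rangle .
$$
Thus $\xi_n^2\|u\|^2/2$ is the leading term of the Kullback–Leibler divergence between the two assignment mechanisms.

**Assumption 2.1.**

1. The covariates lie in $[-1,1]^d$. The probability measure proportional to $s\,d\mathbb P_X$ has density at most $\Gamma$ with respect to the uniform distribution on this cube.
2. The law of $(X,Y(0),Y(1))$ does not depend on $n$. The functions $K$, $L$ and $\operatorname{Var}\{Y(t)\mid X\}$, $t=0,1$, are bounded.
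3. Near $\beta^*$, the map $\beta\mapsto\operatorname{logit}\pi_\beta$ is twice continuously differentiable into the space of bounded functions with the supremum norm. Its gradient at $\beta^*$ is denoted by $b(x)\in\mathbb R^q$.

Always $\Gamma\ge1$, and we can take $\Gamma=1$ for uniform covariates and constant $\pi^*$.

**Definition 2.1.** A *fit* is a working model together with an estimator $\hat\beta$ computed from the treatments and covariates. It is *smooth* at $\pi^*$ if there is a square-integrable function $w(x)\in\mathbb R^q$ such that, for every bounded $u$ and every sequence $\xi_n\to0$,
$$
\hat\beta-\beta^*=\mathbb P_n[w(X)\{T-\pi^*(X)\}]+o_p(n^{-1/2}+|\xi_n|).\tag{2.2}
$$
Its *response operator* is $Au=\sum_{l=1}^q\langle w_l,u\rangle b_l$. We write $A^\top$ for the adjoint.

When the true log-odds move by $\xi u$, the fitted log-odds move by about $\xi Au$. Maximum likelihood, CBPS and generalized method of moments (GMM) fits based on (1.2) are smooth when they are consistent, their balancing functions are bounded and their Jacobian has rank $q$ (Lemma A.1). The definition also allows shrinkage, since $A$ may be any operator of rank at most $q$.

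Let $\varepsilon=Y-K-TL$, and let $\varphi=(T-\pi^*)\varepsilon/s+L-\mu$ be the efficient influence function at $\pi^*$. By the Lindeberg theorem, $\sqrt n\,\mathbb P_n\varphi$ converges under (2.1) to $N(0,V_{\rm opt})$, where $V_{\rm opt}$ is the efficiency bound of Hahn (1998).

**Theorem 2.1 (First- and second-order bias).** *Suppose that Assumption 2.1 and (2.1) hold and that the fit is smooth.*

1. *With $F$ as in (1.3),*
$$
\hat\mu-\mu=\xi_n\langle u-Au,F/s\rangle+O_p(n^{-1/2})+o_p(|\xi_n|).
$$
2. *If $F=0$, or more generally if $\hat\beta$ solves $\bar g_1=0$ for $h_1=F$ with probability tending to one, then*
$$
\hat\mu-\mu=\mathbb P_n\varphi-\xi_n^2\langle u-Au,\,L\,Au\rangle+o_p(n^{-1/2}+\xi_n^2).\tag{2.3}
$$

Part 1 is essentially the bias formula of Fan et al. (2023). Part 2 shows that their optimal balancing function gives an efficient estimator as long as $\xi_n=o(n^{-1/4})$. The next term pairs the part of $u$ that the fit misses with the part that it captures.

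To define the worst case, let
$$
\mathcal M=\bigl\{(K,L):\ L\text{ and }F/s\text{ are affine, and }|L|\le1\text{ on }[-1,1]^d\bigr\}.
$$
When $\pi^*$ is constant, $\mathcal M$ is exactly the linear outcome model with effects bounded by one. The *bias coefficient* $\mathcal B(\hat\beta)$ is the infimum of the numbers $B\ge0$ such that
$$
|\hat\mu-\mu-\mathbb P_n\varphi|\le B\,\xi_n^2\|u\|^2+o_p(n^{-1/2}+\xi_n^2)\tag{2.4}
$$
for each $(K,L)\in\mathcal M$, each bounded $u$ and each sequence $\xi_n\to0$. It is infinite if there is no such number.

Our upper bounds use the following fits. Let $V$ be a finite-dimensional space of bounded functions that contains the affine functions, and let $b$ be a basis. *CBPS on $V$* uses the model $\operatorname{logit}\pi_\beta=\operatorname{logit}\pi^*+\beta^\top b$ and solves $\bar g_1=0$ with $h_1=sb$. For constant $\pi^*$, this is ordinary logistic CBPS that balances its own regressors, and it needs no knowledge of $\pi^*$.

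Put $x_0=1$, let $M_j$ denote multiplication by $x_j$, and define the self-adjoint operators
$$
Q_j=\tfrac12(M_jA+A^\top M_j)-A^\top M_jA,\qquad j=0,\dots,d.\tag{2.5}
$$
Then $\langle u,Q_ju\rangle=\langle u-Au,x_jAu\rangle$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Corollary 2.1.** *Under Assumption 2.1, every smooth fit has $\mathcal B(\hat\beta)\ge\max_{0\le j\le d}\|Q_j\|$, and $\mathcal B(\hat\beta)=\infty$ unless $A^\top1=1$. For CBPS on $V$, the operator $A$ is the orthogonal projection $P$ onto $V$, and*
$$
\mathcal B(\hat\beta)=\tfrac12\max_{1\le j\le d}\|(I-P)M_jP\|.\tag{2.6}
$$

Thus CBPS has a small bias coefficient exactly when its regressor space is nearly invariant under multiplication by each covariate.

## 3 The Smallest Attainable Bias

### 3.1 Theoretical Properties

For $q\ge d+1$, let $D\ge1$ be the largest integer with $\binom{d+D}{d}\le q$.

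**Theorem 3.1 (Optimal bias coefficient).** *Fix $\pi^*$ and a covariate distribution, and consider fits that satisfy Assumption 2.1. Let $d\ge1$ and $q\ge d+1$.*

1. *Every smooth fit with at most $q$ parameters has*
$$
\mathcal B(\hat\beta)>\frac1{60\,\Gamma D}.
$$
2. *There is a space $V$ of dimension at most $q$, depending on $\pi^*$ and the covariate distribution, such that CBPS on $V$ has*
$$
\mathcal B(\hat\beta)\le\frac5D .
$$

For fixed $d$ we have $D\sim(d!\,q)^{1/d}$, so the optimal coefficient has order $q^{-1/d}$. If instead $d\to\infty$ with $\Gamma$ bounded and $q$ polynomial in $d$, then $D$ is bounded and the coefficient stays away from zero. A smoothly fitted score therefore suffers from the curse of dimensionality even when the outcome model is linear and correct.

The lower bound rests on a simple identity. With $R=I-2A$, we have $4Q_j=M_j-R^\top M_jR$. Small bias for a constant effect makes $R$ nearly orthogonal. Small bias for linear effects then makes $A$ nearly commute with each $M_j$. Since $A^\top$ fixes the constant function, it must nearly fix all low-frequency waves, and this forces a large rank.

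**Corollary 3.1 (Failure of double robustness).** *Suppose that Assumption 2.1 holds with $\pi^*$ constant. For every smooth fit with at most $q$ parameters, where $q\ge d+1$, there are a linear outcome model with $|L|\le1$ and a bounded $u$ with $\|u\|=1$ such that the following hold.*

1. *At $\xi_n=n^{-1/4}$, the quantity $\sqrt n(\hat\mu-\mu)$ either diverges in probability or converges in distribution to $N(B,V_{\rm opt})$ with $|B|>1/(60\Gamma D)$.*
2. *If $\xi_n$ in (2.1) is replaced by any sufficiently small fixed $\xi\ne0$, then $\hat\mu$ is inconsistent.*

**Remark 3.1 (Relation to oCBPS).** The double robustness of just-identified oCBPS (Fan et al., 2023, Corollary 3.2) assumes an invertible Jacobian and is compatible with Corollary 3.1. Section 4 shows that its roots cannot form a smooth fit at a constant score.

Their Theorem 3.1, as stated in the arXiv version, also covers over-identified systems, and there it needs a correction. It assumes $K=\alpha_1^\top\mathbf M_1h_1$ and $L=\alpha_2^\top\mathbf M_2h_2$, where $\mathbf M_1,\mathbf M_2$ are the two blocks of the transposed Jacobian times the GMM weighting matrix. Take a logistic model with $b=h_1=h_2=(1,x^\top)^\top$, identity weighting, and a small parameter ball around a constant score. Both blocks are invertible, so the assumption holds for every linear outcome model. This fit is smooth by Lemma A.1, so Corollary 3.1 contradicts the stated consistency. Their proof requires $\alpha_1=\alpha_2$. By Corollary 3.1, no change of weighting matrix or regressors that keeps the fit smooth gives consistency for all linear outcomes.

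### 3.2 Comparison with Related Estimators

In this subsection $\pi^*$ is constant and $X$ is uniform on the cube.

*Polynomial regressors.* Let $V$ consist of all polynomials of degree at most $k$. The recurrence for the orthonormal Legendre polynomials gives
$$
\|(I-P)M_1P\|\ge\frac{k+1}{\sqrt{(2k+1)(2k+3)}}>\frac12 .
$$
Hence $\mathcal B(\hat\beta)>1/4$ at every degree. The same bound holds for maximum likelihood with these regressors, as used by Hirano et al. (2003), because it has the same response operator.

*Piecewise linear regressors.* Divide the cube into $N^d$ equal subcubes, and let $V$ consist of the functions that are affine on each. Replacing $x_j$ by its value at the center of each subcube shows that $\|(I-P)M_jP\|\le1/N$. Thus $\mathcal B(\hat\beta)\le1/(2N)$ with $q=(d+1)N^d$. This is the optimal order for fixed $d$. For $N\ge2$ it uses exponentially many parameters in $d$, whereas Theorem 3.1 reaches any fixed bias level with polynomially many.

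*Separate weights.* Methods that balance $(1,X)$ exactly in each arm have zero conditional bias for linear outcomes whenever their weights exist. They use only $2(d+1)$ parameters.

*Normalized weights.* Let $\tilde\mu$ be (1.1) with each of its two terms divided by the sample mean of its weights. Define $\tilde{\mathcal B}(\hat\beta)$ by (2.4) with $\tilde\mu$ in place of $\hat\mu$.

**Theorem 3.2 (Normalized IPTW).** *Suppose that Assumption 2.1 holds, $\pi^*$ is constant, $X$ is uniform, $d\ge2$ and $q\ge d+1$. There are constants $c_d,C_d>0$ with the following properties.*

1. *Every smooth fit with at most $q$ parameters, $A^2=A$ and $A1=1$ has*
$$
\tilde{\mathcal B}(\hat\beta)\ge c_d\|A\|^{-1}q^{-1/(d-1)}.
$$
2. *Some CBPS fit of this kind has $\|A\|\le2\sqrt d$ and $\tilde{\mathcal B}(\hat\beta)\le C_d\,q^{-1/(d-1)}$.*

The two conditions on $A$ hold for the GMM fits of Lemma A.1 when the model has an intercept. For those fits, $\|A\|^2$ is the largest ratio of the asymptotic variance of a linear function of $\hat\beta$ to its value under maximum likelihood. When this ratio stays bounded, normalization saves exactly one dimension in the rate.

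## 4 Covariate Balance in Randomized Experiments

Now let the true score equal the constant $\pi^*$, and take $h_1=h_2=(1,x^\top)^\top$ in (1.2). Index their components by $j=0,\dots,d$. The oCBPS equations ask each weighted arm to reproduce the sample mean of each $x_j$. Consider
$$
\Delta_j=\pi^*\,\mathbb P_n\!\left[\Big(\frac T{\hat\pi}-1\Big)X_j\right]+(1-\pi^*)\,\mathbb P_n\!\left[\Big(\frac{1-T}{1-\hat\pi}-1\Big)X_j\right]
=\bar g_{2,j}-(1-\pi^*)\bar g_{1,j},
$$
evaluated at $\hat\beta$. This is an average of the imbalances in the two arms, so one arm has an imbalance of at least $|\Delta_j|$ in absolute value. For CBPS on $V$, both imbalances equal $\Delta_j$.

**Theorem 4.1 (Optimal residual imbalance).** *Suppose that Assumption 2.1 holds and that the true score is the constant $\pi^*$.*

1. *If a smooth fit has $A^\top1\ne1$, then $\sqrt n\,\bar g_{1,0}$ has a nondegenerate normal limit.*
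2. *For every smooth fit, $n\Delta_j$ converges in distribution to a Gaussian quadratic form with variance $2\|Q_j\|_{\rm HS}^2$. For CBPS on $V$, this limit has mean zero.*
3. *For $q\ge d+1$, let $\mathcal V_q$ be the infimum of $\max_j2\|Q_j\|_{\rm HS}^2$ over smooth fits with at most $q$ parameters and $A^\top1=1$. Then*
$$
\mathcal V_q\asymp
\begin{cases}
1/q,&d=1,\\
1/\log q,&d=2,\\
1,&d\ge3,
\end{cases}
$$
*with constants depending only on $d$ and $\Gamma$. CBPS on a suitable space attains each order. For $d\ge3$,*
$$
\mathcal V_q\ge\frac{p_d}{79\,\Gamma},
$$
*where $p_d>0$ is the probability that simple random walk on $\mathbb Z^d$ never returns to its starting point.*

With three or more covariates, therefore, no enlargement of the model brings the limiting variance below a fixed positive level. Exact balance is impossible in every dimension, even under a weaker condition than smoothness.

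**Corollary 4.1 (Exact balance excludes asymptotic linearity).** *In the setting of Theorem 4.1, suppose that*
$$
\hat\beta-\beta^*=\mathbb P_n\psi(T,Y,X)+o_p(n^{-1/2}),
$$
*where $\psi$ has mean zero and finite variance. Then the probability that $\hat\beta$ solves both systems in (1.2) tends to zero.*

## 5 Conclusion

Optimal balancing conditions remove the first-order bias of IPTW. For a single smoothly fitted score near a randomized experiment, the second-order bias cannot be removed, even with linear outcomes. Theorem 3.1 gives its smallest size up to a factor that depends only on the density bound. An IPTW method that is doubly robust there must use separate scores, use the outcomes, or give up smoothness.

The results have three limitations. The expansions hold for a fixed model as $\xi_n\to0$, and we do not claim uniformity in $q$. The optimal regressors depend on the covariate distribution and have narrow peaks, so they establish sharpness rather than provide a practical method. Finally, misspecification is measured in $L^2$. We have not determined the optimal coefficient when it is measured in the supremum norm.

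# Supplementary Material

## A Preliminaries

In the proofs, an undecorated $\pi$ is the circle constant. Let $d\nu=s\,d\mathbb P_X$. Operators act on $L^2(\nu)$ and are extended complex-linearly when needed. Write $[A,B]=AB-BA$. Let $U_j$ be multiplication by $e^{\mathrm i\pi x_j}$, and define the unit vectors
$$
e_k(x)=e^{\mathrm i\pi k^\top x}/\|1\|,\qquad k\in\mathbb Z^d .
$$

**Lemma A.1.** *Under Assumption 2.1, let $\bar g(\beta)=\mathbb P_n[(T-\pi_\beta)\phi_\beta(X)]$, where $\beta\mapsto\phi_\beta$ is continuously differentiable into the bounded $\mathbb R^m$-valued functions. Suppose that $G=\mathbb E(s\phi_{\beta^*}b^\top)$ has rank $q$. Let $\hat W$ be a symmetric outcome-free weighting matrix that converges in probability, along every sequence (2.1), to a fixed positive definite $W$.*

*Then a minimizer of $\bar g^\top\hat W\bar g$ over a sufficiently small fixed ball around $\beta^*$ is smooth, with*
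$$
w=(G^\top WG)^{-1}G^\top W\phi_{\beta^*}.
$$
*Its response operator is a projection onto the span of $b$. If $m=q$, it solves $\bar g=0$ with probability tending to one.*

*Proof.* Under (2.1), we have $\bar g(\beta^*)=O_p(n^{-1/2}+|\xi_n|)$ and $\partial\bar g(\beta^*)\to-G$ in probability. The derivative $\partial\bar g$ has a deterministic modulus of continuity at $\beta^*$. Hence, with probability tending to one, $|\bar g(\beta)-\bar g(\beta^*)|\ge c|\beta-\beta^*|$ throughout a small ball.

The minimizer therefore lies within $O_p(n^{-1/2}+|\xi_n|)$ of $\beta^*$ and is interior. Expanding its first-order condition $\partial\bar g(\hat\beta)^\top\hat W\bar g(\hat\beta)=0$ gives (2.2). If $m=q$, the same condition gives $\bar g(\hat\beta)=0$. Finally, $\mathbb E(swb^\top)=I$, so $Ab_l=b_l$ for all $l$. ∎

**Lemma A.2.** *Every finite-rank operator $H$ satisfies $\sum_{k\in\mathbb Z^d}\|He_k\|^2\le\Gamma\|H\|_{\rm HS}^2$.*

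*Proof.* Let $\gamma\le\Gamma$ be the density in Assumption 2.1, and let $\lambda_0$ be the uniform distribution. Parseval's identity gives
$$
\sum_k|\langle f,e_k\rangle|^2=\|1\|^2\int|f|^2\gamma^2\,d\lambda_0\le\Gamma\|f\|^2 .
$$
Apply this to the images of an orthonormal basis under the adjoint of $H$, and sum. ∎

**Lemma A.3.** *Let $A$ be a real finite-rank operator, define $Q_j$ by (2.5), and suppose that $\|Q_0\|<1/4$. Then $\|A\|\le2$. If $\|\cdot\|_\bullet$ is either the operator norm or the Hilbert–Schmidt norm, then*
$$
\|[U_j,A^\top]\|_\bullet\le\pi\|[M_j,A]\|_\bullet\le\frac{2\pi\,(\|Q_0\|_\bullet+\|Q_j\|_\bullet)}{\sqrt{1-4\|Q_0\|}} .
$$

*Proof.* Put $R=I-2A$. Expanding the products gives
$$
R^\top R=I-4Q_0,\qquad R^\top M_jR=M_j-4Q_j .
$$
The first identity shows that $\|R\|\le\sqrt2$, so $\|A\|\le2$. It also shows that $R$ is injective. An injective finite-rank perturbation of the identity is invertible, and therefore $\|R^{-1}\|\le(1-4\|Q_0\|)^{-1/2}$.

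The two identities give $R^\top[M_j,R]=-4(Q_j-Q_0M_j)$, or equivalently
$$
[M_j,A]=2(R^\top)^{-1}(Q_j-Q_0M_j).
$$
Since $\|M_j\|\le1$, the second inequality follows. The first follows from $[M_j,A^\top]=-[M_j,A]^\top$ and
$$
[U_j,A^\top]=\mathrm i\int_0^\pi e^{\mathrm itM_j}[M_j,A^\top]e^{\mathrm i(\pi-t)M_j}\,dt .\qquad∎
$$

The next lemma constructs the regressors. Functions on the nodes of a cubature formula form an exactly invariant space, and narrow peaks at those nodes reproduce this space in $L^2(\nu)$. The peaks do not span the affine functions. We therefore rotate gradually from polynomials at low degrees to peaks at high degrees.

**Lemma A.4.** *Let $J\ge2$ and $\eta>0$, and let $\delta_1,\dots,\delta_{J-1}\ge0$ sum to $\pi/2$. Put $n_k=\binom{d+k-1}{k}$. There is a space $V$ of bounded functions that contains the affine functions and has dimension at most $\binom{d+2J}{d}$, whose orthogonal projection $P$ satisfies*
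$$
\|(I-P)M_jP\|\le2\max_k\delta_k+\eta,\qquad
\|(I-P)M_jP\|_{\rm HS}^2\le2\sum_{k=1}^{J-1}n_k\delta_k^2+\eta
$$
*for $j=1,\dots,d$.*

*Proof.* **Step 1: cubature.** Let $\mathcal P_k$ denote the polynomials of total degree at most $k$, with $\mathcal P_{-1}=\{0\}$. Tchakaloff's theorem (Bayer and Teichmann, 2006) applies to every finite positive measure with compact support. It gives $N\le\binom{d+2J}{d}$ distinct points $z_l$ in the support of $\nu$ and weights $a_l>0$ such that $\nu'=\sum_la_l\delta_{z_l}$ and $\nu$ have the same integrals on $\mathcal P_{2J}$. Hence restriction to the nodes is an isometry
$$
\iota:\mathcal P_J\subset L^2(\nu)\longrightarrow L^2(\nu').
$$

For $0\le k<J$, let $E_k$ be the orthogonal projection of $L^2(\nu')$ onto $\iota\mathcal P_k\ominus\iota\mathcal P_{k-1}$. Its rank is at most $n_k$. Put $E_J=I-\sum_{k<J}E_k$. Let $M_j'$ be multiplication by $x_j$ on $L^2(\nu')$. It is self-adjoint, has norm at most one, and raises polynomial degree by at most one. Thus $E_lM_j'E_k=0$ whenever $|l-k|\ge2$.

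**Step 2: rotation.** Set $\theta_0=\theta_1=0$ and $\theta_{k+1}=\theta_k+\delta_k$ for $1\le k<J$, so that $\theta_J=\pi/2$. Define
$$
C=\sum_{k=0}^J\cos\theta_k\,E_k,\qquad S=\sum_{k=0}^J\sin\theta_k\,E_k,\qquad H_j=[M_j',C+\mathrm iS].
$$
Then $C^2+S^2=I$, the range of $C$ lies in $\iota\mathcal P_{J-1}$, and
$$
H_j=\sum_{k=1}^{J-1}(e^{\mathrm i\theta_k}-e^{\mathrm i\theta_{k+1}})(E_{k+1}M_j'E_k-E_kM_j'E_{k+1}).
$$
The blocks below the diagonal have mutually orthogonal domains and mutually orthogonal ranges. The same is true above the diagonal. Each block $E_{k+1}M_j'E_k$ has norm at most one and rank at most $n_k$. Therefore
$$
\|H_j\|\le2\max_k\delta_k,\qquad\|H_j\|_{\rm HS}^2\le2\sum_kn_k\delta_k^2.\tag{A.1}
$$
For real $g$, we also have $\|H_jg\|^2=\|[M_j',C]g\|^2+\|[M_j',S]g\|^2$.

**Step 3: return to $L^2(\nu)$.** Let $O_l$ be the ball of radius $\rho$ around $z_l$, with $\rho$ small enough that these balls are disjoint. Each has positive $\nu$-measure. The map
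$$
\Lambda g=\sum_{l=1}^Ng(z_l)\{a_l/\nu(O_l)\}^{1/2}\,1_{O_l}
$$
is an isometry from $L^2(\nu')$ into $L^2(\nu)$, and $\|M_j\Lambda-\Lambda M_j'\|\le\rho$. Since $\nu$ has no atoms, every polynomial $p$ satisfies
$$
|\langle p,\Lambda g\rangle|\le\|p\|_\infty\,\nu\Big(\bigcup_lO_l\Big)^{1/2}\|g\|\longrightarrow0\quad\text{as }\rho\to0.\tag{A.2}
$$

Define $\mathcal E=\iota^{-1}C+\Lambda S$, and let $V$ be its range. If $p$ is affine, then $C\iota p=\iota p$ and $S\iota p=0$. Hence $p=\mathcal E\iota p\in V$.

Put $\mathcal T_j=M_j\mathcal E-\mathcal EM_j'$. Then
$$
\mathcal T_j=(M_j\iota^{-1}C-\iota^{-1}CM_j')+\Lambda[M_j',S]+(M_j\Lambda-\Lambda M_j')S .
$$
The first term takes values in $\mathcal P_J$, and composing it with $\iota$ gives $[M_j',C]$. By (A.2), as $\rho\to0$,
$$
\|\mathcal Eg\|\to\|g\|,\qquad\|\mathcal T_jg\|\to\|H_jg\| .
$$
Both limits are uniform over real unit vectors, because $L^2(\nu')$ is finite-dimensional. In particular, $\mathcal E$ is invertible onto $V$ for small $\rho$, and $\|\mathcal E^{-1}\|\to1$. Since $(I-P)\mathcal E=0$,
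$$
(I-P)M_jP=(I-P)\mathcal T_j\mathcal E^{-1}P .
$$
The lemma follows from (A.1) by taking $\rho$ small. ∎

## B Proof of Results in Section 2

### B.1 Proof of Theorem 2.1

Write $t=\hat\beta-\beta^*$ and $\hat v=b^\top t$. Under (2.1), $\mathbb E(T-\pi^*\mid X)=\xi_nsu+O(\xi_n^2)$ uniformly. Chebyshev's inequality gives, for each square-integrable $g$,
$$
\mathbb P_n[(T-\pi^*)g]=\xi_n\langle u,g\rangle+O_p(n^{-1/2})+O(\xi_n^2).\tag{B.1}
$$
By (2.2), $|t|=O_p(n^{-1/2}+|\xi_n|)$ and, uniformly in $x$,
$$
\hat v=\xi_nAu+O_p(n^{-1/2})+o_p(|\xi_n|).\tag{B.2}
$$

Let $\hat a=(T-\hat\pi)/\{\hat\pi(1-\hat\pi)\}$, so that $\hat\mu=\mathbb P_n(\hat aY)$. We have $\hat aT-1=\hat a(1-\hat\pi)$ and $K+(1-\hat\pi)L=F-(\hat\pi-\pi^*)L$. These identities give the exact decomposition
$$
\hat\mu-\mu=\mathbb P_n(\hat a\varepsilon+L-\mu)+\mathbb P_n(\hat aF)+S_n(L),
\qquad S_n(L)=-\mathbb P_n[\hat a(\hat\pi-\pi^*)L].\tag{B.3}
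$$

Condition on all treatments and covariates. The difference between the first term and $\mathbb P_n\varphi$ then has mean zero, because the fit does not use outcomes. Its conditional variance is $O_p(|t|^2/n)$. The first term is therefore $\mathbb P_n\varphi+o_p(n^{-1/2})$.

For the other terms, Assumption 2.1 gives the uniform expansions
$$
\hat\pi-\pi^*=s\hat v+O(|t|^2),\qquad
\frac{\hat\pi-\pi^*}{\hat\pi(1-\hat\pi)}=\hat v+t^\top c_2t+o(|t|^2),
$$
$$
\hat a=\frac{T-\pi^*}{s}-\hat v+(T-\pi^*)c_1^\top t+O(|t|^2),
$$
where $c_1(x)$ and $c_2(x)$ are fixed and bounded. By (B.1), the sample mean of $T-\pi^*$ times any fixed bounded function is $o_p(1)$. Writing $T-\hat\pi=(T-\pi^*)-(\hat\pi-\pi^*)$ and using the law of large numbers, we obtain
$$
\mathbb P_n(\hat aF)=\mathbb P_n[(T-\pi^*)F/s]-\langle\hat v,F/s\rangle+o_p(|t|),\tag{B.4}
$$
$$
S_n(L)=-\mathbb P_n[(T-\pi^*)L\hat v]+\langle\hat v,L\hat v\rangle+o_p(|t|^2).\tag{B.5}
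$$
These two expansions use only the consistency of $\hat\beta$.

Substituting (B.1) and (B.2) gives
$$
\mathbb P_n(\hat aF)=\xi_n\langle u-Au,F/s\rangle+O_p(n^{-1/2})+o_p(|\xi_n|),
$$
$$
S_n(L)=-\xi_n^2\langle u-Au,LAu\rangle+O_p(|\xi_n|n^{-1/2}+n^{-1})+o_p(\xi_n^2).
$$
Part 1 follows from (B.3). In part 2, $\mathbb P_n(\hat aF)=0$ with probability tending to one, which gives (2.3). ∎

### B.2 Proof of Corollary 2.1

Take $\xi_n=n^{-1/4}$. The outcome model $L=x_j$, $K=-(1-\pi^*)x_j$ belongs to $\mathcal M$ and has $F=0$. By (2.3), any $B$ satisfying (2.4) obeys $|\langle u,Q_ju\rangle|\le B\|u\|^2$ for all bounded $u$. These functions are dense and $Q_j$ is self-adjoint, so $B\ge\|Q_j\|$.

If $A^\top1\ne1$, choose a bounded $u$ with $\langle u-Au,1\rangle\ne0$ and take $(K,L)=(s,0)\in\mathcal M$. By part 1 of Theorem 2.1, the left side of (2.4) has exact order $n^{-1/4}$. No finite $B$ is possible.

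For CBPS on $V$, Lemma A.1 applies with $\phi_{\beta^*}=b$ and gives $A=P$. Every $F$ arising from $\mathcal M$ lies in $sV$, so (2.3) holds throughout $\mathcal M$. An affine function bounded by one on the cube is a convex combination of $\pm x_0,\dots,\pm x_d$. Hence $\mathcal B(\hat\beta)=\max_j\|Q_j\|$.

Finally, put $N_j=(I-P)M_jP$. Then $N_0=0$ and $Q_j=(N_j+N_j^\top)/2$, which is off-diagonal with respect to $V\oplus V^\perp$. Consequently
$$
\|Q_j\|=\tfrac12\|N_j\|,\qquad2\|Q_j\|_{\rm HS}^2=\|N_j\|_{\rm HS}^2,\qquad\operatorname{tr}Q_j=0.\tag{B.6}
$$
This proves (2.6). ∎

## C Proof of Results in Section 3

### C.1 Proof of Theorem 3.1

*Lower bound.* By Corollary 2.1, we may assume $A^\top1=1$. Put $r=\lfloor3\Gamma D\rfloor$. It suffices to prove
$$
\max_{0\le j\le d}\|Q_j\|>\frac1{20r}.\tag{C.1}
$$
Suppose that this fails. Lemma A.3 gives
$$
\|[U_j,A^\top]\|\le\frac{\pi}{5r\sqrt{4/5}}<\frac1{\sqrt2\,r},
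$$
and the same bound holds for $U_j^{-1}$. We have $A^\top e_0=e_0$, and $e_k$ is obtained from $e_0$ by applying $|k|_1$ of these unitary operators. Telescoping gives
$$
\|A^\top e_k-e_k\|\le1/\sqrt2\qquad\text{whenever }|k|_1\le r .
$$

Let $\Pi$ be the orthogonal projection onto the range of $A^\top$, which has dimension at most $q$. Then $\|\Pi e_0\|=1$, and $\|\Pi e_k\|^2\ge1/2$ for $|k|_1\le r$. There are $\binom{d+r}{d}-1$ nonzero such vectors $k$ with nonnegative coordinates. Counting these and their negatives, Lemma A.2 yields
$$
\Gamma q\ge\sum_k\|\Pi e_k\|^2\ge\binom{d+r}{d}.\tag{C.2}
$$

The sequence $\binom{d+k}{d}/(k+1)$ is nondecreasing in $k$. Also $r\ge D+1$ and $r+1>\Gamma(D+2)$. By the definition of $D$,
$$
\binom{d+r}{d}\ge\frac{r+1}{D+2}\binom{d+D+1}{d}>\Gamma q .
$$
This contradicts (C.2) and proves (C.1).

*Upper bound.* If $D\le10$, let $V$ be the affine functions. Then (2.6) gives $\mathcal B(\hat\beta)\le1/2\le5/D$.

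If $D\ge11$, apply Lemma A.4 with $J=\lfloor D/2\rfloor$ and $\delta_k=\pi/\{2(J-1)\}$. The dimension is at most $\binom{d+D}{d}\le q$. For small $\eta$, (2.6) gives
$$
\mathcal B(\hat\beta)\le\frac{\pi}{2(J-1)}+\frac\eta2\le\frac\pi{D-3}+\frac\eta2\le\frac5D .\qquad∎
$$

### C.2 Proof of Corollary 3.1

If $A^\top1\ne1$, use the outcome model $(s,0)$ and the direction from Section B.2, scaled to have norm one. Otherwise, (C.1) gives an index $j$ and a bounded unit vector $u$ with $|\langle u,Q_ju\rangle|>1/(60\Gamma D)$. In that case take $L=x_j$ and $K=-(1-\pi^*)x_j$. Both outcome models are linear, and Theorem 2.1 gives part 1.

In either case, there are $c\ne0$ and $a\in\{1,2\}$ such that, along every sequence $\xi_n\to0$,
$$
\hat\mu-\mu=c\,\xi_n^a+O_p(n^{-1/2})+o_p(|\xi_n|^a).\tag{C.3}
$$
Suppose that $\hat\mu$ is consistent at each of a sequence of nonzero values $\zeta_k\to0$. Choose $n_1<n_2<\cdots$ such that, for all $n\ge n_k$,
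$$
n^{-1/2}\le|\zeta_k|^a/k,\qquad\mathbb P_{\zeta_k}\bigl(|\hat\mu-\mu|>|\zeta_k|^a/k\bigr)\le1/k .
$$
Set $\xi_n=\zeta_k$ for $n_k\le n<n_{k+1}$. Then $(\hat\mu-\mu)/\xi_n^a\to0$ in probability, whereas (C.3) gives the limit $c$. This contradiction proves part 2. ∎

### C.3 Proof of Theorem 3.2

*Reduction.* Adding constants to $K$ and $L$ changes neither $\tilde\mu-\mu$ nor $\varphi$. We may therefore take $K$ and $L$ linear with no intercept, so that both have mean zero.

Apply part 1 of Theorem 2.1 with one potential outcome replaced by zero. Up to $O_p(n^{-1/2})+o_p(|\xi_n|)$, the two numerators of $\tilde\mu$ are
$$
\frac{\xi_n\langle u-Au,K+L\rangle}{\pi^*}\qquad\text{and}\qquad-\frac{\xi_n\langle u-Au,K\rangle}{1-\pi^*}.
$$
Both denominators are $1+O_p(n^{-1/2}+|\xi_n|)$.

If $A^\top x_j\ne x_j$ for some $j\ge1$, the model $(K,L)=(x_j,0)$ has a first-order bias, and $\tilde{\mathcal B}(\hat\beta)=\infty$. Otherwise the displayed terms vanish, so $\tilde\mu-\hat\mu=o_p(n^{-1/2}+\xi_n^2)$. The argument of Section B.2 then gives
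$$
\tilde{\mathcal B}(\hat\beta)\ge\max_{1\le j\le d}\|Q_j\|,
$$
with equality if the fit solves $\bar g_1=0$ for $h_1=x$.

*Lower bound.* Put $H_j=M_jA-A^\top M_j$. Since $A^2=A$, we have $H_j=2(Q_jA-A^\top Q_j)$. Thus, for $j\ge1$,
$$
\|H_j\|\le\eta:=4\|A\|\max_{1\le l\le d}\|Q_l\| .
$$
For $j\ge2$, let $z_j=x_1+\mathrm ix_j$ and $\omega_j=\bar z_j/z_j$, which has modulus one almost everywhere. For every $f$,
$$
z_j\{A(\omega_jf)-\omega_jAf\}=(H_1+\mathrm iH_j)(\omega_jf)-(H_1-\mathrm iH_j)f .
$$
On $O=\{|x_1|\ge1/2\}$ we have $|z_j|\ge1/2$. Hence
$$
\|1_O\{A(\omega_jf)-\omega_jAf\}\|\le8\eta\|f\| .
$$
For a vector $k=(k_2,\dots,k_d)$ of nonnegative integers, write $\omega^k=\prod_{j\ge2}\omega_j^{k_j}$. Telescoping from $A1=1$ gives
$$
\|1_O(A\omega^k-\omega^k)\|\le8\eta|k|_1\|1\| .
$$
Since $\|1_O\|=\|1\|/\sqrt2$, the unit vectors $1_O\omega^k/\|1_O\|$ with $16\eta|k|_1\le1$ lie within $1/\sqrt2$ of the space $1_O\operatorname{range}(A)$. This space has dimension at most $q$.

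Conditionally on $O$, the angles $\arg\omega_j=-2\arctan(x_j/x_1)$ have a joint density bounded by a constant depending only on $d$. Conditioning a test function on these angles and applying Parseval's identity gives the conclusion of Lemma A.2 for these unit vectors, with a constant $C_d'$ in place of $\Gamma$. As in (C.2),
$$
2C_d'q\ge\#\{k:16\eta|k|_1\le1\}.
$$
This rules out $\eta=0$, and the count is at least $(16\eta)^{-(d-1)}/(d-1)!$. Part 1 follows.

*Upper bound.* Write $y=x/|x|$, where $|x|$ is the Euclidean norm. Partition the unit sphere into at most $\lfloor q/(d+1)\rfloor$ cells of diameter $O(q^{-1/(d-1)})$, with an implied constant depending only on $d$. Let $V$ be the functions of $y$ that are affine on each cell, and let $b$ be a basis of $V$ in $L^2(\nu)$.

Fit the logistic model with regressors $b$ by solving $\bar g_1=0$ with $h_1=|x|b$. This balances each $x_j=|x|y_j$. By Lemma A.1, $A$ is the projection onto $V$ determined by
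$$
\langle u-Au,|x|v\rangle=0\qquad\text{for all }v\in V .
$$
In particular, $A1=1$ and $A^\top x_j=x_j$ for $j\ge1$.

For uniform covariates, $\mathbb E(|X|\mid X/|X|)\ge d/(d+1)\ge1/2$. Therefore
$$
\|Au\|^2\le2\langle Au,|x|Au\rangle=2\langle u,|x|Au\rangle\le2\sqrt d\,\|u\|\,\|Au\|,
$$
so $\|A\|\le2\sqrt d$.

Let $\bar y_j$ equal, on each cell, the value of $y_j$ at a fixed point of that cell. Then $\bar y_jAu\in V$, and
$$
|\langle u-Au,x_jAu\rangle|=|\langle u-Au,|x|(y_j-\bar y_j)Au\rangle|\le C_d\,q^{-1/(d-1)}\|u\|^2 .
$$
This proves part 2. ∎

## D Proof of Results in Section 4

### D.1 Proof of Theorem 4.1

*Limit distributions.* Let $\mathcal G$ be the finite-dimensional subspace of $L^2(\nu)$ spanned by $1$, the $w_l$, and the $x_jb_l$ for $0\le j\le d$. Let $Z$ be a standard Gaussian vector in $\mathcal G$. The central limit theorem gives, jointly for $g\in\mathcal G$,
$$
\sqrt n\,\mathbb P_n[(T-\pi^*)g]\xrightarrow{d}\langle Z,g\rangle,\qquad\sqrt n\,\hat v\xrightarrow{d}AZ .
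$$
In the notation of (B.3), $\bar g_{1,0}=\mathbb P_n\hat a$ and $\Delta_j=S_n(x_j)$. Equations (B.4) and (B.5) give
$$
\sqrt n\,\bar g_{1,0}\xrightarrow{d}\langle Z,1-A^\top1\rangle/s,\qquad n\Delta_j\xrightarrow{d}-\langle Z,Q_jZ\rangle .
$$
The first limit proves part 1. The operator $Q_j$ is self-adjoint with range in $\mathcal G$. The second limit therefore has mean $-\operatorname{tr}Q_j$ and variance $2\|Q_j\|_{\rm HS}^2$. Together with (B.6), this proves part 2.

*Lower bounds.* Let $v_*=\max_j2\|Q_j\|_{\rm HS}^2$. If $v_*>1/32$, all the stated lower bounds hold. Otherwise $\|Q_0\|\le1/8$, and Lemma A.3 gives
$$
\|A\|\le2,\qquad\|[U_j,A^\top]\|_{\rm HS}^2\le16\pi^2v_* .
$$

Define $f(k)=\|A^\top e_k\|$ on $\mathbb Z^d$, so that $f(0)=1$. If $\mathbf e_j$ is the $j$th coordinate vector, then
$$
|f(k+\mathbf e_j)-f(k)|\le\|[U_j,A^\top]e_k\| .
$$
Lemma A.2 now gives
$$
\mathcal D:=\sum_{j=1}^d\sum_k\{f(k+\mathbf e_j)-f(k)\}^2\le16\pi^2d\,\Gamma v_*,\qquad\sum_kf(k)^2\le4\Gamma q .\tag{D.1}
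$$
For $\lambda>0$, put
$$
G_d(\lambda)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{dt}{\lambda+\sum_j(2-2\cos t_j)} .
$$
Fourier inversion at $k=0$, the Cauchy–Schwarz inequality and Parseval's identity yield
$$
1=f(0)^2\le G_d(\lambda)\,(\mathcal D+4\lambda\Gamma q).\tag{D.2}
$$

For $d\ge3$, the number $2d\,G_d(0)$ is the expected number of visits of simple random walk to its starting point. It is finite and equals $1/p_d$ (Spitzer, 1976). Letting $\lambda\downarrow0$ in (D.2) gives $\mathcal D\ge2dp_d$. By (D.1),
$$
v_*\ge\frac{p_d}{8\pi^2\Gamma}\ge\frac{p_d}{79\,\Gamma}.
$$

For $d\le2$, take $\lambda=(4\Gamma q)^{-2}$. Then
$$
G_d(\lambda)\le G_1(\lambda)=(\lambda^2+4\lambda)^{-1/2}\le2\Gamma q,
$$
so (D.2) gives $\mathcal D\ge1/\{2G_d(\lambda)\}$. For $d=1$, this is at least $1/(4\Gamma q)$. For $d=2$, the inequality $2-2\cos t\ge4t^2/\pi^2$ on $[-\pi,\pi]$ gives $G_2(\lambda)\le C\log(4\Gamma q)$. Both lower bounds follow from (D.1).

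*Upper bounds.* CBPS on any admissible space has $A^\top1=1$. For the affine functions, (B.6) gives $v_*\le d+1$. This settles the cases $d\ge3$ and $D\le3$.

Otherwise apply Lemma A.4 with $J=\lfloor D/2\rfloor$ and $\delta_k$ proportional to $1/n_k$. By (B.6),
$$
v_*\le\frac{\pi^2}{2}\Big(\sum_{k=1}^{J-1}\frac1{n_k}\Big)^{-1}+\eta,
$$
where $\eta>0$ is arbitrary. For $d=1$, we have $n_k=1$ and $J\asymp q$. For $d=2$, we have $n_k=k+1$ and $J\asymp\sqrt q$. These give the orders $1/q$ and $1/\log q$. ∎

### D.2 Proof of Corollary 4.1

Put $w(X)=\mathbb E\{\psi\,(T-\pi^*)\mid X\}/s$ and $\chi=\psi-w(X)(T-\pi^*)$. Then $\chi$ has mean zero and is uncorrelated with $(T-\pi^*)g(X)$ for every square-integrable $g$. Define $A$ from $b$ and $w$ as in Definition 2.1, and define $Z$ as in Section D.1.

The central limit theorem gives $\sqrt n\,\hat v\xrightarrow{d}v=AZ+\zeta$, where $\zeta$ is a centered Gaussian element of the span of $b$, independent of $Z$. By (B.4) and (B.5),
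$$
\sqrt n\,\bar g_{1,0}\xrightarrow{d}\langle Z-v,1\rangle/s,\qquad n\Delta_j\xrightarrow{d}-\langle Z-v,x_jv\rangle .
$$
Each limit is a polynomial in finitely many independent standard normal variables.

Suppose that all these polynomials vanish identically. Setting $\zeta=0$ gives $A^\top1=1$ and $Q_j=0$ for every $j$. By Lemma A.3, $A^\top$ commutes with every $M_j$, so it fixes every polynomial in $x$. This is impossible, because $A^\top$ has finite rank and the covariates have a density.

Thus at least one limit is a nonzero polynomial, and it equals zero with probability zero. If $\hat\beta$ solves both systems in (1.2), then $\bar g_{1,0}$ and all the $\Delta_j$ vanish. The portmanteau theorem, applied to the closed set $\{0\}$, shows that the probability of this event tends to zero. ∎
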